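\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newcommand{\cE}{\mathsf{E}}
\newcommand{\cNE}{\mathsf{NE}}

\begin{document}
\title{Computational Limits to Inference on Policy Relevant Treatment Effects with Multidimensional Unobserved Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the conservativeness of convex-relaxation bounds on treatment effects can be avoided at a feasible computational cost. We study the model of Ura and Zhang (2024) with a binary outcome, finitely supported instruments and covariates of known distribution, and marginal treatment responses that obey linear shape restrictions and are Lipschitz in the unobserved heterogeneity. The specification is held fixed as the sample size $n$ grows. A valid confidence interval that is sharp up to sampling error always exists. It can be computed in time polynomial in $n$ if the heterogeneity is one-dimensional, or if treatment is determined by one of its components crossing a threshold. With two-dimensional heterogeneity and unrestricted selection, polynomial time suffices for every specification if and only if the complexity classes $\cE$ and $\cNE$ coincide. If they differ, as is commonly conjectured, there is a random coefficient specification with a sequence of populations in which the average treatment effect is point identified and exhaustive search yields an interval of length $O(n^{-1/6})$. Yet every uniformly valid 95\% interval computed from the cell counts in polynomial time contains $[-0.24,0.24]$ along a subsequence, with limiting probability at least $0.9$. The convex-relaxation bounds in these populations lie in $[-0.25,0.25]$.

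\medskip
\noindent\textbf{Keywords:} Multidimensional unobserved heterogeneity, shape restriction, partial identification, convex relaxation, statistical--computational gap
\end{abstract}

\newpage
\section{Introduction}

Mogstad, Santos, and Torgovitsky (2018, hereafter MST) turned the analysis of policy relevant treatment effects (PRTEs) into a computation. The researcher states linear shape restrictions on the marginal treatment responses (MTRs), and a linear program returns bounds. The method relies on treatment being determined by a scalar unobservable that crosses a threshold.

Ura and Zhang (2024) ask whether this framework extends to a vector $V$ of unobservables with unrestricted selection. The constraints then become bilinear. They replace them by the envelopes of McCormick (1976) and obtain bounds that are easy to compute but conservative. This leaves open whether the conservativeness belongs to their particular relaxation or to the problem itself. A better relaxation, a finer sieve, or a different algorithm might recover what is lost.

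This paper answers the question for a binary outcome, instruments and covariates with a known distribution on a finite support, and MTRs that satisfy linear restrictions and are Lipschitz in $V$. We hold the specification fixed, including the support, and let only the sample size $n$ grow. The data are then a contingency table of fixed dimension. We ask for a uniformly valid confidence interval, computed from this table in time polynomial in $n$, that matches the sharp bounds up to a perturbation of order $n^{-\gamma}$ for some $\gamma>0$.

There are three findings. First, such an interval exists, with $\gamma=1/2$, whenever $V$ is one-dimensional, even if selection is unrestricted. It also exists for $V$ of any dimension when treatment is determined by one component of $V$ crossing a threshold (Theorem \ref{thm:upper}).

Second, two dimensions and unrestricted selection can put the identifying power of the shape restrictions out of reach. This result assumes $\cE\neq\cNE$, the exponential-time counterpart of $\mathsf{P}\neq\mathsf{NP}$. We construct a random coefficient specification with a randomized binary instrument, and a sequence of populations in which the average treatment effect (ATE) is point identified at zero. Exhaustive search locates the ATE within $O(n^{-1/6})$. Along a subsequence, every uniformly valid polynomial-time 95\% interval contains $[-0.24,0.24]$ with limiting probability at least $0.9$ (Theorem \ref{thm:gap}). The convex-relaxation bounds already lie in $[-0.25,0.25]$. In this worst case, no valid polynomial-time method does materially better than the relaxation.

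Third, the complexity assumption is exactly the right one. The desired interval exists for all two-dimensional Lipschitz random coefficient specifications if and only if it exists for all of our specifications in all dimensions, and this holds if and only if $\cE=\cNE$ (Theorem \ref{thm:equiv}).

These are statements about what a general method can guarantee. The hard specification is engineered, some of its cell probabilities are zero, and the polynomial exponents in both the positive and the negative results are large. We do not claim that any particular empirical specification is hard.

Section \ref{sec:lit} reviews related work. Section \ref{sec:model} sets up the model. Section \ref{sec:id} shows that the identified set can encode a tiling problem. Section \ref{sec:inf} contains the results on inference, and Section \ref{sec:con} concludes. Proofs are in the appendix.

\subsection{Related Literature}\label{sec:lit}

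Much recent work shows that sharp bounds with instruments are tractable. Under threshold crossing (Heckman and Vytlacil, 2005), examples are Marx (2020) and Tan, Blanchet, and Syrgkanis (2026). Without it, Song et al.\ (2024) and Koles\'ar, Montiel Olea, and Roth (2026) extend Balke and Pearl (1997) and obtain linear programs whose size is linear in the number of instrument values. These last papers do not restrict how responses vary across values of a latent vector. Such restrictions are a main attraction of MST, and they are our subject.

The hardness results for causal bounds that we know of let the model grow. Boushehrian et al.\ (2026) show that analytical sharp bounds need a number of terms exponential in the size of the outcome support. Zaffalon et al.\ (2024) and van der Zander, Bl\"aser, and Li\'skiewicz (2023) take the causal graph or formula as the input. Statistical--computational gaps, such as that of Berthet and Rigollet (2013), likewise involve a growing dimension. For a fixed model with discrete observables one might expect no obstacle: Rosset, Gisin, and Wolfe (2018) show that, with unrestricted response functions, the latent variables can be given finite support. This paper differs by obtaining a gap in one fixed model, with a fixed number of cells and two latent variables.

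Our source of hardness is the tiling problem of Gottesman and Irani (2013), whose only input is the size of the grid. Two further ideas are borrowed. Papadimitriou and Tsitsiklis (1986) embed a discrete problem in a Lipschitz one to rule out algorithms that are polynomial in the inverse accuracy. Cooper, Kr\'al', and Martins (2018) use finitely many integral constraints to force an elaborate structure on a function on the unit square. We also use the textbook representation of a positive part by a complementarity condition. What is new is the realization of such a structure by self-selection into treatment, in a form that survives sampling error.

\section{Model Setup and Target Parameters}\label{sec:model}

Let $D\in\{0,1\}$ be the treatment, $Y_0,Y_1\in\{0,1\}$ the potential outcomes, and $Y=Y_D$. The vector $Z=(Z_0,X)$ collects instruments and covariates. It has a known distribution on a finite set $\mathcal Z$. We maintain the assumption of Ura and Zhang (2024).

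\begin{assumption}\label{ass}
There is a vector $V$, uniformly distributed on $\mathcal V=[0,1]^K$ given $Z$, such that $\mathbb E[Y_d\mid D,Z,V]=\mathbb E[Y_d\mid X,V]$ for $d=0,1$.
\end{assumption}

Write $m_d(v,x)=\mathbb E[Y_d\mid V=v,X=x]$, $m_D(v,z)=\mathbb E[D\mid V=v,Z=z]$, and $m=(m_0,m_1,m_D)$. Let $p(m)$ be the vector of the $4|\mathcal Z|$ cell probabilities of $(Y,D,Z)$. It is determined by
\begin{gather*}
\mathbb E[D\mid Z=z]=\int_{\mathcal V} m_D(v,z)\,dv,\qquad
\mathbb E[YD\mid Z=z]=\int_{\mathcal V} m_1(v,x)m_D(v,z)\,dv,\\
\mathbb E[Y(1-D)\mid Z=z]=\int_{\mathcal V} m_0(v,x)(1-m_D(v,z))\,dv.
\end{gather*}
For known weights $\omega_{dd'}$, the target parameter is
\[
\Gamma(m)=\sum_{d=0,1}\mathbb E\int_{\mathcal V}m_d(v,X)\big[(1-m_D(v,Z))\,\omega_{d0}(Z)+m_D(v,Z)\,\omega_{d1}(Z)\big]dv .
\]
This includes the average potential outcomes, the ATE, and the ATE in a covariate subgroup. Our lower bounds use only the ATE.

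\subsection{Shape Restrictions}

\subsubsection{Restrictions on $(m_0,m_1)$}

Polytopes are bounded throughout, and $e_k$ is the $k$th unit vector.

\begin{condition}[Linear Restrictions with Bounded Slopes]\label{c:lin}
For known regressors $r(d,x)\in\mathbb R^J$, we have $m_d(v,x)=r(d,x)'\beta(v)$, where
\[
\beta(v)\in\Pi\quad\text{and}\quad\frac{\beta(v+te_k)-\beta(v)}{t}\in Q_k\qquad\text{for all }k,\ t>0,\text{ and }v,v+te_k\in\mathcal V.
\]
Here $\Pi$ is a known nonempty polytope on which every $r(d,x)'\beta$ lies in $[0,1]$, and each $Q_k$ is a known polytope containing zero.
\end{condition}

Taking the regressors to be cell indicators leaves the dependence on $(d,x)$ free. The set $\Pi$ can express monotone treatment response at the mean. The sets $Q_k$ can express, in addition to Lipschitz bounds, monotonicity of the MTRs or of the marginal treatment effect in $v$, and separability between $v$ and $x$. Our lower bounds need only the following special case.

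\begin{condition}[Lipschitz Random Coefficients]\label{c:rc}
We have $m_d(v,x)=r(d,x)'\beta(v)\in[0,1]$, where the vectors $r(d,x)$ span $\mathbb R^J$. Each coefficient $\beta_j$ loads on (that is, depends only on) a stated subset of the components of $v$, and is $L$-Lipschitz in each of them.
\end{condition}

Condition \ref{c:rc} is a linear probability model whose random coefficients are driven by $K$ independent factors. A coefficient may enter both the treated and the untreated response.

\subsubsection{Restrictions on $m_D$}

Selection is \emph{unrestricted} if $m_D$ may be any measurable function with values in $[0,1]$. We compare this case with the following one.

\begin{condition}[Threshold Crossing]\label{c:thr}
$m_D(v,z)=1[v_1\le c_z]$ for unknown $c_z\in[0,1]$.
\end{condition}

A \emph{specification} consists of $K$, the distribution of $Z$, the weights, an instance of Condition \ref{c:lin}, and the choice between unrestricted selection and Condition \ref{c:thr}. All numbers in a specification are rational. We call $m$ \emph{admissible} if it satisfies the specification.

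\section{Identification Analysis}\label{sec:id}

\subsection{Identified Set}

Let $\|\cdot\|$ be the maximum norm. For cell probabilities $p$ and a tolerance $\epsilon\ge0$, define
\[
\Theta(p,\epsilon)=\{\Gamma(m):\ m\text{ is admissible and }\|p(m)-p\|\le\epsilon\},\qquad\Theta(p)=\Theta(p,0).
\]
Every admissible $m$ arises from a distribution satisfying Assumption \ref{ass}: draw $Y_0$, $Y_1$, and $D$ independently given $(V,Z)$. Hence $\Theta(p)$ is the sharp identified set, as in Theorem 3 of Ura and Zhang (2024).

\subsection{Identified Sets That Encode Tilings}

A \emph{tile set} consists of a finite set $T$, sets $T_h,T_v\subseteq T^2$ of permitted (left, right) and (lower, upper) neighbors, and a corner tile $\tau\in T$. An integer $N\geq2$ is \emph{tileable} if the $N\times N$ grid can be filled with tiles so that all neighbors are permitted and $\tau$ occupies the four corners.

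\begin{theorem}\label{thm:encode}
For every tile set and every $K\ge2$, there are a specification and rational cell probabilities $p_2,p_3,\dots$ with the following properties. The specification imposes Condition \ref{c:rc}, leaves selection unrestricted, targets the ATE, and has a binary instrument independent of $X$. The vector $p_N$ is computable in time polynomial in $\log N$, and all its propensity scores lie in $[1/16,15/16]$. For every choice of $L\ge1$, there are $c,C>0$ such that:
\begin{itemize}
\item[(i)] If $N$ is tileable, then $\Theta(p_N)\supseteq[-0.24,0.24]$.
\item[(ii)] If $N$ is not tileable, then $\Theta(p_N)=\{0\}$, and $\Theta(p_N,\epsilon)\subseteq[-C\epsilon^{1/3},C\epsilon^{1/3}]$ for all $\epsilon\le cN^{-12}$.
\item[(iii)] For every $N$, the convex-relaxation bounds of Ura and Zhang (2024), computed under Condition \ref{c:rc} with all IV-like functions, lie in $[-0.25,0.25]$.
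\end{itemize}
\end{theorem}

Two features of the model drive this result. The first is self-selection. Consider a covariate cell in which some people are treated, some are not, and nobody has $Y=1$. The data show that $\min\{m_0(v,x),m_1(v,x)\}=0$ for every $v$, but not which of the two responses vanishes. If $m_0$ is a coefficient $h$ and $m_1$ is $h-\ell$, this says that $h=\max\{\ell,0\}$. Finitely many cells can therefore impose a given piecewise affine inequality on the coefficients at every $v$.

The second is the dimension. If some coefficients load on $v_1$ and others on $v_2$, an inequality that holds at every $v$ compares \emph{every} point of one curve with \emph{every} point of another. A tiling can be written along each curve, and distant positions can be checked against each other. The size of the grid is conveyed by a few cell probabilities, so the specification does not depend on $N$.

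The same populations work for every $L\geq 1$, so Theorem \ref{thm:encode} does not rely on a binding smoothness bound. If the bound is allowed to bind, the restrictions on the loadings can be dropped instead.

\begin{proposition}\label{prop:noexcl}
For every tile set, there is a specification for the ATE with $K=2$, unrestricted selection, and Condition \ref{c:rc} with $L=1$ and every coefficient loading on both components, that has the following property. There are rational $p_N$, computable in time polynomial in $\log N$, such that $\Theta(p_N)\supseteq[-0.24,0.24]$ if $N$ is tileable, and
\[
0\in\Theta(p_N)\subseteq\Theta(p_N,N^{-15})\subseteq[-0.01,0.01]
\]
if $N$ is large and not tileable.
\end{proposition}

Recall that $\cE$ and $\cNE$ are the classes of decision problems solvable in deterministic and nondeterministic time $2^{O(s)}$ on inputs of length $s$. The classes $\mathsf{EXP}$ and $\mathsf{NEXP}$ allow time $2^{\mathrm{poly}(s)}$. The statement $\cE\ne\cNE$ follows from the standard conjecture $\mathsf{EXP}\ne\mathsf{NEXP}$, and it implies $\mathsf P\ne\mathsf{NP}$.

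\begin{lemma}[Gottesman and Irani, 2013]\label{lem:GI}
(i) There is a tile set for which deciding tileability of $N$, written in binary, is $\mathsf{NEXP}$-complete. (ii) For every problem in $\cNE$, there are a tile set and a polynomial-time map from inputs of length $s$ to integers $N\le2^{O(s)}$ such that, for all large $s$, the answer is yes if and only if $N$ is tileable.\footnote{Part (i) is their Theorem 2.2 (arXiv numbering). Its proof, in their Section 3, gives part (ii) for nondeterministic time $2^{c_1s}$ with a fixed $c_1>0$. Padding the input by a constant factor extends this to $\cNE$.}
\end{lemma}

Since $\mathsf P\ne\mathsf{NEXP}$ by the time hierarchy theorem, Theorem \ref{thm:encode} and Lemma \ref{lem:GI}(i) give a consequence that needs no conjecture.

\begin{corollary}
For some fixed specification with $K=2$, Condition \ref{c:rc}, and unrestricted selection, approximating the sharp upper bound on the ATE within $0.1$ is $\mathsf{NEXP}$-hard. In particular, no algorithm does so in time polynomial in the number of digits of $p$.
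\end{corollary}

A sample of size $n$ reveals only $O(\log n)$ digits of $p$, and a researcher can afford time polynomial in $n$. The next section allows this exponentially larger budget.

\section{Inference Procedures and Their Computational Cost}\label{sec:inf}

We observe $n$ independent draws of $(Y,D,Z)$, with cell frequencies $\hat p$. Fix $\alpha\in(0,1/3)$. An \emph{interval} $I_n$ is the output of a deterministic algorithm applied to the cell counts. We call it
\begin{itemize}
\item \emph{valid} if $\liminf_n\inf_m\mathbb P_m(\Gamma(m)\in I_n)\ge1-\alpha$, where $m$ ranges over the admissible functions;
\item \emph{sharp at rate $n^{-\gamma}$} if there is $C$ such that, for all large $n$ and all admissible $m$, with probability at least $1-\alpha$,
\[
I_n\subseteq\big[\inf\Theta(p(m),Cn^{-\gamma})-Cn^{-\gamma},\ \sup\Theta(p(m),Cn^{-\gamma})+Cn^{-\gamma}\big];
\]
\item \emph{polynomial-time} if its running time is bounded by a polynomial in $n$.
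\end{itemize}
The algorithm and the polynomial may depend on the specification. Sharpness at rate $n^{-1/2}$ means sharpness up to sampling error, and a smaller $\gamma$ is a weaker demand.

\subsection{Finite-Dimensional Approximation}

Let $\mathcal A=\{(p(m),\Gamma(m)):m\text{ is admissible}\}$. An \emph{$\epsilon$-net} is a finite set of rational vectors within Hausdorff distance $\epsilon$ of $\mathcal A$.

\begin{proposition}\label{prop:net}
For every specification, an $\epsilon$-net can be computed. It can be computed in time polynomial in $1/\epsilon$ if (a) $K=1$, or (b) Condition \ref{c:thr} is imposed, or (c) $\cE=\cNE$.
\end{proposition}

The general algorithm is an exhaustive search over splines. Case (a) uses dynamic programming along $v$, and case (b) uses linear programming.

\subsection{Inference}

Choose a rational $C_\alpha>0$ with $8|\mathcal Z|\exp(-2C_\alpha^2)\le\alpha$, and let $\epsilon_n=C_\alpha/\lfloor\sqrt n\rfloor$.

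\smallskip
\textbf{Step 1.} Compute an $\epsilon_n$-net.

\textbf{Step 2.} Keep the points $(p',\theta')$ of the net with $\|p'-\hat p\|\le2\epsilon_n$.

\textbf{Step 3.} Report the convex hull $\hat I_n$ of the corresponding numbers $\theta'\pm\epsilon_n$.

\begin{theorem}\label{thm:upper}
For every specification, $\hat I_n$ contains $\Theta(p(m))$ with probability at least $1-\alpha$ for every $n$ and every admissible $m$, and it is sharp at rate $n^{-1/2}$. It is polynomial-time if $K=1$, if Condition \ref{c:thr} is imposed, or if $\cE=\cNE$.
\end{theorem}

Thus neither unrestricted selection nor multidimensional heterogeneity is an obstacle by itself. Our main result concerns their combination.

\begin{theorem}\label{thm:gap}
Suppose $\cE\ne\cNE$, and let $K\ge2$ and a rational $L\ge1$ be given. There are a specification and populations $p_N$ as in Theorem \ref{thm:encode}, and an infinite set $\mathcal N$, such that $\Theta(p_N)=\{0\}$ for every $N\in\mathcal N$. Moreover, for every integer $B_0\ge25$ and sample sizes $n=N^{B_0}$:
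\begin{itemize}
\item[(i)] For some $C$ and all large $N\in\mathcal N$,
\[
\mathbb P_{p_N}\big(\hat I_n\subseteq[-Cn^{-1/6},Cn^{-1/6}]\big)\ge1-\alpha .
\]
\item[(ii)] Every valid polynomial-time interval satisfies
\[
\limsup_{N\in\mathcal N,\ N\to\infty}\mathbb P_{p_N}\big(I_n\supseteq[-0.24,0.24]\big)\ge1-2\alpha .
\]
\end{itemize}
\end{theorem}

Part (i) says that the sample contains enough information to determine the ATE. Part (ii) says that no valid polynomial-time method can extract it. This covers every valid interval obtained from polynomially many linear programs of polynomial size, provided they are constructed in polynomial time. Refining the McCormick envelopes, adding cuts, or enlarging a sieve within that budget cannot close the gap.\footnote{For intervals that use random numbers, such as bootstrap intervals, the probability $\pi(N)$ in the proof is simulated instead of computed. The conclusion then holds if $\cNE$ is not contained in bounded-error probabilistic time $2^{O(s)}$.}

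Every selection rule used in the proof is weakly increasing in the instrument. Part (ii) therefore also applies to intervals that are required to be valid only under such monotonicity. What makes Condition \ref{c:thr} tractable is that the resistance to treatment is one of the coordinates in which the shape restrictions are stated.

\begin{theorem}\label{thm:equiv}
The following statements are equivalent.
\begin{itemize}
\item[(i)] $\cE=\cNE$.
\item[(ii)] Every specification, with any $K$, has a valid polynomial-time interval that is sharp at rate $n^{-1/2}$.
\item[(iii)] Every specification for the ATE with $K=2$, unrestricted selection, and Condition \ref{c:rc} with $L=1$ and every coefficient loading on both components, has a valid polynomial-time interval that is sharp at rate $n^{-\gamma}$ for some $\gamma>0$.
\end{itemize}
\end{theorem}

So the hypothesis of Theorem \ref{thm:gap} cannot be weakened. Also, as far as polynomial time is concerned, the whole difficulty arrives with the second dimension.

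\section{Conclusion}\label{sec:con}

This paper determines when nearly sharp inference on PRTEs is possible in polynomial time, for binary outcomes, finite supports, and Lipschitz MTRs under linear shape restrictions. It is possible under threshold crossing in a component of $V$, and it is possible with one-dimensional heterogeneity. With two-dimensional heterogeneity and unrestricted selection, it is possible for all specifications only if $\cE=\cNE$. Barring that collapse, a general polynomial-time extension of MST must sometimes be conservative, and in the worst case about as conservative as the convex relaxation of Ura and Zhang (2024). Progress on sharp bounds must then come from narrower families of shape restrictions. Which economically motivated families remain tractable in two dimensions is left open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

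\textsc{Balke, A. and J. Pearl} (1997): ``Bounds on treatment effects from studies with imperfect compliance,'' \emph{Journal of the American Statistical Association}, 92, 1171--1176.

\textsc{Berthet, Q. and P. Rigollet} (2013): ``Complexity theoretic lower bounds for sparse principal component detection,'' \emph{Conference on Learning Theory}.

\textsc{Boushehrian, A., M. R. Badri, S. Akbari, and N. Kiyavash} (2026): ``Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models,'' arXiv:2604.12802.

\textsc{Cooper, J. W., D. Kr\'al', and T. L. Martins} (2018): ``Finitely forcible graph limits are universal,'' \emph{Advances in Mathematics}, 340, 819--854.

\textsc{Gottesman, D. and S. Irani} (2013): ``The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems,'' \emph{Theory of Computing}, 9, 31--116; arXiv:0905.2419.

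\textsc{Heckman, J. J. and E. J. Vytlacil} (2005): ``Structural equations, treatment effects, and econometric policy evaluation,'' \emph{Econometrica}, 73, 669--738.

\textsc{Koles\'ar, M., J. L. Montiel Olea, and J. Roth} (2026): ``Evaluating counterfactual policies using instruments,'' arXiv:2512.24096.

\textsc{Manski, C. F.} (1990): ``Nonparametric bounds on treatment effects,'' \emph{American Economic Review}, 80, 319--323.

\textsc{Marx, P.} (2020): ``Sharp bounds in the latent index selection model,'' arXiv:2012.02390.

\textsc{McCormick, G. P.} (1976): ``Computability of global solutions to factorable nonconvex programs: Part I,'' \emph{Mathematical Programming}, 10, 147--175.

\textsc{Mogstad, M., A. Santos, and A. Torgovitsky} (2018): ``Using instrumental variables for inference about policy relevant treatment parameters,'' \emph{Econometrica}, 86, 1589--1619.

\textsc{Papadimitriou, C. H. and J. Tsitsiklis} (1986): ``Intractable problems in control theory,'' \emph{SIAM Journal on Control and Optimization}, 24, 639--654.

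\textsc{Rosset, D., N. Gisin, and E. Wolfe} (2018): ``Universal bound on the cardinality of local hidden variables in networks,'' \emph{Quantum Information and Computation}, 18; arXiv:1709.00707.

\textsc{Song, Y., F. R. Guo, K. C. G. Chan, and T. S. Richardson} (2024): ``The categorical instrumental variable model: Characterization, partial identification, and statistical inference,'' arXiv:2405.09510.

\textsc{Tan, J., J. Blanchet, and V. Syrgkanis} (2026): ``Partial identification of policy-relevant treatment effects with instrumental variables via optimal transport,'' arXiv:2604.12263.

\textsc{Ura, T. and L. Zhang} (2024): ``Policy relevant treatment effects with multidimensional unobserved heterogeneity,'' arXiv:2403.13738, revised version.

\textsc{van der Zander, B., M. Bl\"aser, and M. Li\'skiewicz} (2023): ``The hardness of reasoning about probabilities and causality,'' \emph{International Joint Conference on Artificial Intelligence}.

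\textsc{Zaffalon, M., A. Antonucci, R. Caba\~nas, D. Huber, and D. Azzimonti} (2024): ``Efficient computation of counterfactual bounds,'' \emph{International Journal of Approximate Reasoning}; arXiv:2307.08304.

\endgroup

\clearpage
\appendix
\section*{Supplemental Appendix}

Appendix \ref{app:system} expresses tileability as a system of conditions on functions of $(v_1,v_2)$. Appendix \ref{app:id} turns that system into a treatment effect model. Appendix \ref{app:inf} proves the results on inference. We write $t_+=\max\{t,0\}$. The constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on the tile set and the specification.

\section{A System That Encodes Tilings}\label{app:system}

\subsection{A Piecewise Affine Inequality}

Let $\Sigma=T\cup\{\#\}$, where $\#$ is a blank, and let $S=|\Sigma|$. For $N\ge2$, put
\[
R=N+1,\qquad\bar k=NR-1,\qquad\delta=\frac1{2R^2},\qquad(d_0,d_1,d_2)=(0,1,R).
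\]
A \emph{rule} $(k_1,k_2,i,\sigma,\sigma')$ forbids a word $\sigma_1\cdots\sigma_{\bar k}\in\Sigma^{\bar k}$ from having $\sigma_k=\sigma$ and $\sigma_{k+d_i}=\sigma'$ for any $k\in[k_1,k_2]$. We use the rules
\begin{itemize}
\item $(1,N,0,\#,\#)$;
\item $(1,\bar k-1,1,\sigma,\sigma')$ for $(\sigma,\sigma')\in T^2\setminus T_h$;
\item $(1,\bar k-R,2,\sigma,\sigma')$ for $(\sigma,\sigma')\in(T\times\Sigma)\setminus T_v$;
\item $(k,k,0,\sigma,\sigma)$ for $\sigma\ne\tau$ and $k\in\{1,N,\bar k-N+1,\bar k\}$.
\end{itemize}
Their number does not depend on $N$. A word obeying them exists if and only if $N$ is tileable. Indeed, a tiling gives such a word when its rows are listed from the bottom and separated by single blanks. Conversely, the first and third groups put a tile at every position not divisible by $R$, and the last three groups make these tiles a tiling.

Let $\xi_N$ list the numbers $\delta$, $R\delta$, $(\bar k-\frac12)\delta$, and, for each rule, $(k_1-\frac12)\delta$ and $(k_2+\frac12)\delta$. They all lie in $[0,1/2]$. Consider arguments $w=(\xi,a,F,b,G)$, where $a,b\in\mathbb R$, $F=(F_0,F_1,F_2)$, and $F_i,G\in\mathbb R^\Sigma$. Let $\Phi(w)$ be the maximum of
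\begin{align}
&|F_{i\sigma}-G_\sigma|-|a+d_i\delta-b|&&\text{for all }i,\sigma,\label{e1}\\
&\tfrac12\delta-|a-\delta|-\textstyle\sum_\sigma F_{0\sigma},\label{e2}\\
&\min\big\{(\bar k-\tfrac12)\delta-a,\ \textstyle\sum_\sigma(F_{0\sigma}-F_{1\sigma})\big\},\label{e3}\\
&\min\big\{a-(k_1-\tfrac12)\delta,\ (k_2+\tfrac12)\delta-a,\ F_{0\sigma},\ F_{i\sigma'}\big\}&&\text{for all rules}.\label{e4}
\end{align}
Here each number listed in $\xi_N$ is read as the corresponding coordinate of $\xi$. Thus $\Phi$ is a single piecewise affine function that does not depend on $N$.

\begin{lemma}\label{lem:phi}
(i) If $N$ is tileable, there is $f:\mathbb R\to[0,1]^\Sigma$, with $1$-Lipschitz coordinates and vanishing on $[1/2,\infty)$, such that
\[
\Phi\big(\xi_N,a,(f(a+d_i\delta))_{i=0,1,2},b,f(b)\big)\le0\qquad\text{for all }a,b\in[0,1].
\]
(ii) Let $\zeta=\delta/(12SR^2)$. If there are $F^k$ and $G^k$, $1\le k\le\bar k$, with $\Phi(\xi_N,k\delta,F^k,l\delta,G^l)\le\zeta$ for all $k,l$, then $N$ is tileable.
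\end{lemma}

\begin{proof}
(i) Take a word obeying the rules, and let $f_\sigma(t)=\sum_{k:\sigma_k=\sigma}(\delta/2-|t-k\delta|)_+$. These tents have disjoint interiors, so $f_\sigma$ is $1$-Lipschitz and \eqref{e1} is nonpositive. The first tent makes \eqref{e2} nonpositive. If $a<(\bar k-\frac12)\delta$, then either $f(a)=0$ or $a+\delta$ has the same position in the next tent as $a$ has in its own. This handles \eqref{e3}. If all four entries of \eqref{e4} were positive, then $a$ would lie inside tent $k$ for some $k\in[k_1,k_2]$ with $\sigma_k=\sigma$ and $\sigma_{k+d_i}=\sigma'$, which is forbidden.

(ii) By \eqref{e1}, $\|F_i^k-G^{k+d_i}\|\le\zeta$ whenever $k+d_i\le\bar k$. By \eqref{e2}, $\sum_\sigma G^1_\sigma\ge\delta/2-(S+1)\zeta$. For $k<\bar k$, the first entry of \eqref{e3} is at least $\delta/2>\zeta$. Hence $\sum_\sigma G_\sigma^{k+1}\ge\sum_\sigma G_\sigma^k-(2S+1)\zeta$. It follows that $\sum_\sigma G^k_\sigma\ge\delta/2-3SR^2\zeta=\delta/4$ for all $k$.

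Choose $\sigma_k$ with $G^k_{\sigma_k}\ge\delta/(4S)>2\zeta$. If this word violated a rule at position $k$, all four entries of \eqref{e4} would exceed $\zeta$ at $a=k\delta$. So it obeys the rules.
\end{proof}

\subsection{The System and Two Solutions}

Maxima, minima, and absolute values can be written with positive parts. So there are rational affine functions $\ell_0,\dots,\ell_{\bar j}$ such that
\[
H_j(w)=\big(\ell_j(w,H(w))\big)_+\quad(1\le j\le\bar j),\qquad\Phi(w)=\ell_0(w,H(w)),
\]
where, for $j\ge1$, $\ell_j$ involves only $w$ and $H_1,\dots,H_{j-1}$. Let $B\geq1$ be an integer bounding $|\ell_j(w,0)|$ for all $j\geq0$ and all $w$ with coordinates in $[0,1]$.

The \emph{variables} of the system are the following functions of $(v_1,v_2)$.
\begin{center}
\begin{tabular}{ll}
\toprule
Loading&Variables\\\midrule
none&$\xi$\\
$v_1$&$a,\ F,\ \theta_0,\ \theta_1,\ g_0$\\
$v_2$&$b,\ G,\ g_1,\ g_2$\\
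both&$h_j^+,\ h_j^-\quad(1\le j\le\bar j)$\\\bottomrule
\end{tabular}
\end{center}
The \emph{inequalities} say that every variable is nonnegative and that
\begin{equation}\label{ineq}
\begin{gathered}
|\theta_1-\theta_0|\le g_0,\qquad\ell_0(w,h^+)\le B(g_1+g_2),\\
|h_j^+-h_j^--\ell_j(w,h^+)|\le B(g_1+g_2)\quad(1\le j\le\bar j).
\end{gathered}
\end{equation}
We regard them as a finite list of affine inequalities $\ell\ge0$. The \emph{pairs} are
\begin{equation}\label{pairs}
\min\{h_j^-,h_j^+\}=0\quad(1\le j\le\bar j),\qquad\min\{g_0,g_1\}=0,\qquad\min\{g_2,1-b\}=0.
\end{equation}

Let $\rho(s)=\min\{1,s_+\}$. Both of the solutions below have
\[
\xi=\xi_N,\qquad a=\rho(16v_1-1),\qquad b=\rho(16v_2-1),\qquad g_2=\rho(8v_2-1).
\]
The \emph{reference solution} exists for every $N$. It has $g_1=1-g_2$, $\theta_0=\theta_1=1/2$, and all remaining variables zero. It satisfies \eqref{pairs}, and it satisfies \eqref{ineq} by the choice of $B$.

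The \emph{tiling solution} is defined for tileable $N$ and $t\in[-1,1]$. With $f$ from Lemma \ref{lem:phi}(i), it has
\begin{gather*}
g_1=0,\qquad F_i=f(a+d_i\delta),\qquad G=f(b),\qquad h_j^\pm=(1-g_2)\big(\pm\ell_j(w,H(w))\big)_+,\\
\theta_1=\tfrac12+\tfrac t2\rho(100v_1-75),\qquad\theta_0=\tfrac12-\tfrac t2\rho(25-100v_1),\qquad g_0=|\theta_1-\theta_0|.
\end{gather*}
It clearly satisfies \eqref{pairs}. Since $h^+=(1-g_2)H(w)$, we have
\[
\ell_j(w,h^+)=(1-g_2)\ell_j(w,H(w))+g_2\ell_j(w,0).
\]
Together with $\Phi(w)\le0$, this gives \eqref{ineq}. We also record that $\int(\theta_1-\theta_0)\,dv=0.245\,t$.

The two solutions coincide on $[1/4,3/4]^2$. Their values and Lipschitz constants are bounded by an integer $L_0$ that does not depend on $N$ or $t$.

\begin{lemma}\label{lem:sound}
There is $c>0$ with the following property. Let $N$ be non-tileable and $0<\eta\le cN^{-4}$. Suppose continuous variables with the stated loadings satisfy:
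\begin{itemize}
\item[(a)] $\|\xi-\xi_N\|\le\eta$;
\item[(b)] each of $a$ and $b$ has minimum at most $\eta$ and maximum at least $1-\eta$;
\item[(c)] \eqref{ineq} and \eqref{pairs} hold at every $v$ up to an error of at most $\eta$.
\end{itemize}
Then $|\theta_1-\theta_0|\le2\eta$ everywhere.
\end{lemma}

\begin{proof}
It suffices to show that $g_0\le\eta$ everywhere. Suppose $g_0(v_1)>\eta$ for some $v_1$. Because $g_1$ loads only on $v_2$, the pair $(g_0,g_1)$ gives $g_1\le\eta$ everywhere.

For small $c$ we have $\eta<\delta$, and also $\bar k\delta<1/2$. By (b) and the intermediate value theorem, there are $s_k,t_k\in[0,1]$ with $a(s_k)=b(t_k)=k\delta$ for $1\le k\le\bar k$. As $1-b(t_l)>1/2$, the last pair gives $g_2(t_l)\le\eta$.

At $v=(s_k,t_l)$, we therefore have $B(g_1+g_2)\le2B\eta$. The identity
\[
h_j^+=(h_j^+-h_j^-)_++\min\{h_j^-,h_j^+\}
\]
then yields $h_j^+=(\ell_j(w,h^+))_++O(\eta)$. By induction on $j$, $h_j^+=H_j(w)+O(\eta)$. The inequality for $\ell_0$ now gives $\Phi(w)\le C\eta$. Since $\Phi$ is Lipschitz, (a) implies
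\[
\Phi\big(\xi_N,k\delta,F(s_k),l\delta,G(t_l)\big)\le C\eta\qquad\text{for all }k,l.
\]
For small $c$, the right side is at most $\zeta=1/(24SR^4)$. By Lemma \ref{lem:phi}(ii), $N$ is tileable, a contradiction.
\end{proof}

\section{Proofs for Section \ref{sec:id}}\label{app:id}

\begin{proof}[Proof of Theorem \ref{thm:encode}]
\emph{The specification.} Add one variable $u$ with no loading, equal to $1$ in both solutions. Multiply the constant term of every affine function by $u$, so that it becomes linear. Let $\beta$ be the vector of all variables divided by $L_0$, with the same loadings. No coefficient loads on $v_3,\dots,v_K$.

Choosing $r(0,x)$ and $r(1,x)$ amounts to choosing two linear functions of the variables as $(m_0,m_1)$. The covariate cells are listed in the table. The rational number $\kappa>0$ is small enough that all responses are at most one in both solutions, for all $N$ and $t$.
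\begin{center}
\begin{tabular}{lll}
\toprule
Cell&$(m_0,m_1)$&Treated set\\\midrule
Target&$(\theta_0,\theta_1)$&$v_1\le\frac14$ if $Z_0=0$;\ \ $v_1\le\frac34$ if $Z_0=1$\\[2pt]
$y=u$ or a coordinate of $\xi$&$(y,y)$&$v_1\le\frac12$\\[2pt]
Range of $a$&$(a,a)$&$v_1\le\frac1{16}$ if $Z_0=0$;\ \ $v_1\le\frac12$ if $Z_0=1$\\[2pt]
Range of $b$&$(b,b)$&$v_2\le\frac1{16}$ if $Z_0=0$;\ \ $v_2\le\frac12$ if $Z_0=1$\\[2pt]
Each inequality $\ell\ge0$&$(0,\kappa\ell)$&$(v_1,v_2)\in[\frac14,\frac34]^2$\\[2pt]
Pair, for each $j$&$\kappa(h_j^-,h_j^+)$&$v_2\ge\frac12$\\[2pt]
Pair&$\kappa(g_0,g_1)$&$v_2\ge\frac12$\\[2pt]
Pair&$\kappa(g_2,u-b)$&$v_2\ge\frac18$\\\bottomrule
\end{tabular}
\end{center}
Each inequality cell and each pair cell also has a \emph{mirror} cell, in which $m_0$ and $m_1$ are exchanged and the treated set is complemented. The cells for $u$ and for the nonnegativity inequalities make the regressors span.

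The target cell has probability $0.98$, and the other cells share the remainder equally. The instrument is a fair coin independent of $X$. Mirror cells cancel, so every admissible $m$ satisfies
\begin{equation}\label{ate}
\Gamma(m)=0.98\int(\theta_1-\theta_0)\,dv .
\end{equation}

Let $p_N$ be generated by the reference solution and the treated sets in the table. It is a fixed rational affine function of $\xi_N$, so it is computable in time polynomial in $\log N$. Its propensity scores are in $[1/16,15/16]$. In every pair cell, $Y=0$ almost surely. Both solutions are admissible for every $L\ge1$. In particular, $0\in\Theta(p_N)$.

\emph{Part (i).} We show that the tiling solution also generates $p_N$. Keep the treated sets in the table, except in the cells for $(h_j^-,h_j^+)$ and $(g_0,g_1)$ and their mirrors. In the target cell, treated people have $\theta_1=1/2$ and untreated people have $\theta_0=1/2$, as before. In an inequality cell, the two solutions agree on the treated set, and $m_0=0$. In the other unchanged cells, the responses are the same as before.

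In the cell for $(g_0,g_1)$, treat those with $v_1\notin[1/4,3/4]$. In the cell for $(h_j^-,h_j^+)$, both responses vanish on $\{v_2\ge1/4\}$. Treat the set $\{h_j^->0\}$, which has measure at most $1/4$, together with enough of $\{v_2\ge1/4\}$ to reach measure $1/2$. In both cases half of the cell is treated and $Y=0$ almost surely, as under $p_N$. Use the complements in the mirrors. By \eqref{ate}, the ATE is $0.2401\,t$, and $t\in[-1,1]$ is arbitrary.

\emph{Part (ii).} Let $m$ be admissible with $\|p(m)-p_N\|\le\epsilon\le cN^{-12}$ and $\epsilon>0$. Probabilities conditional on $Z$ then differ from those under $p_N$ by $O(\epsilon)$. We check the hypotheses of Lemma \ref{lem:sound} with $\eta=C\epsilon^{1/3}$.

In the cells for $u$ and $\xi$, the mean of $Y$ equals the variable. Hence $u=1+O(\epsilon)$ and $\xi=\xi_N+O(\epsilon)$, which gives (a).

In the cell for $a$, the value $Z_0=0$ gives $\int m_D=1/16+O(\epsilon)$ and $\int a\,m_D=O(\epsilon)$. So $\min a=O(\epsilon)$. The value $Z_0=1$ gives $\int(1-m_D)=1/2+O(\epsilon)$ and $\int(1-a)(1-m_D)=O(\epsilon)$. So $\max a\geq1-O(\epsilon)$. The same holds for $b$, which gives (b).

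Responses are nonnegative, so the inequalities hold exactly with $u$ in place of $1$, and hence up to $O(\epsilon)$ as written. In a pair cell, whatever $m_D$ is,
\[
\int\min\{m_0,m_1\}\,dv\le\mathbb P_m(Y=1\mid Z=z)=O(\epsilon).
\]
The integrand is a Lipschitz function from $[0,1]^2$ to $[0,1]$. If it takes the value $s$ at some point, it is at least $s/2$ on a square of side $cs$. Therefore
\begin{equation}\label{sup}
\max_v\min\{m_0,m_1\}\le C\epsilon^{1/3},
\end{equation}
which gives (c).

For small $c$, the number $\eta$ is within the range of Lemma \ref{lem:sound}. That lemma and \eqref{ate} give $|\Gamma(m)|\le C\epsilon^{1/3}$. Letting $\epsilon\downarrow0$ shows that $\Theta(p_N)=\{0\}$.

\emph{Part (iii).} Equation \eqref{ate} uses only linear restrictions, which the relaxation keeps. By Lemma 4 of Ura and Zhang (2024), the relaxed constraints imply the bounds of Manski (1990) in each covariate cell. In the target cell these are $\int\theta_d\,dv\in[3/8,5/8]$ for $d=0,1$.
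\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noexcl}]
Start from the preceding specification with $K=2$ and $L=1$, and let every coefficient load on both components. We let the data enforce the original loadings approximately.

Add coefficients $\nu_1,\nu_2$ and the inequalities $0\le\nu_k\le u$. Add one further coefficient for each of the functions
\[
\nu_1\pm\nu_2,\qquad\nu_k\pm y/L_0\quad\text{for each variable $y$ that originally did not load on }v_k,
\]
and tie it to that function by two opposite inequalities. Each new inequality receives a cell and a mirror as before. Thus all the displayed functions are $1$-Lipschitz in each argument. Both solutions extend by $\nu_k=v_k$, and they still coincide on $[1/4,3/4]^2$.

Let $\mu=N^{-5}$. Add two cells with $m_0=m_1=\chi$, one for $\chi=(\nu_1+\nu_2)/2$ and one for $\chi=(u+\nu_1-\nu_2)/2$. In both solutions, treat $\{\chi\le\mu\}$ if $Z_0=0$ and $\{\chi\le1-\mu\}$ if $Z_0=1$. Define the cell weights and $p_N$ as before. Equation \eqref{ate}, the fact that $0\in\Theta(p_N)$, and the argument for tileable $N$ are unchanged.

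Now let $N$ be large and non-tileable, and let $m$ be admissible with $\|p(m)-p_N\|\le\mu^3$. The function $1-u$ is nonnegative and Lipschitz, with integral $O(\mu^3)$. As in \eqref{sup}, $u=1+O(\mu)$ everywhere. In each of the two new cells, the value $Z_0=0$ gives $\int m_D=2\mu^2+O(\mu^3)$ and $\int\chi m_D=O(\mu^3)$. So $\min\chi=O(\mu)$. Symmetrically, $\max\chi\geq1-O(\mu)$. Hence each of $\nu_1\pm\nu_2$ has oscillation at least $2-C\mu$.

Let $\psi$ be either of these two functions. It is $1$-Lipschitz in the $\ell^1$ distance, so its minimizer and maximizer lie within $O(\mu)$ of opposite corners. The distances from any $v$ to these two corners sum to $2$. Applying the Lipschitz bound from both corners gives
\[
\psi(v)=\text{constant}\pm v_1\pm v_2+O(\mu).
\]
If the sign vectors of $\nu_1+\nu_2$ and $\nu_1-\nu_2$ were equal or opposite, some $\nu_k$ would have oscillation close to $2$. This contradicts $0\le\nu_k\le u\le1$. So they differ in exactly one coordinate. After exchanging $v_1$ and $v_2$ if necessary, $\nu_k=\text{constant}\pm v_k+O(\mu)$.

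Suppose $y$ originally did not load on $v_k$, and let $\Delta$ denote a change in coordinate $k$ alone. Then
\[
|\Delta\nu_k|+|\Delta y|/L_0=\max_\pm|\Delta(\nu_k\pm y/L_0)|\le|\Delta v_k|,
\]
so $|\Delta y|=O(\mu)$. Setting the originally excluded arguments of every variable to zero therefore restores the original loadings and changes each variable by $O(\mu)$.

By the calculations in the proof of Theorem \ref{thm:encode}(ii) with $\epsilon=\mu^3$, the resulting variables satisfy (a)--(c) of Lemma \ref{lem:sound} with $\eta=C\mu$. For large $N$, we have $\eta\le cN^{-4}$. Hence $|\Gamma(m)|=O(\mu)\le0.01$.
\end{proof}

\section{Proofs for Section \ref{sec:inf}}\label{app:inf}

\begin{proof}[Proof of Proposition \ref{prop:net}]
Let $q(v)=(m_D(v,z))_{z\in\mathcal Z}$. Then $(p(m),\Gamma(m))=\int\varphi(\beta(v),q(v))\,dv$, where $\varphi$ has rational coefficients and is affine in each of its two arguments.

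A \emph{grid model} of resolution $M$ consists of node values $\beta_i\in\Pi$, $i\in\{0,\dots,M\}^K$, with $M(\beta_{i+e_k}-\beta_i)\in Q_k$, and vectors $q_i\in\{0,1/M,\dots,1\}^{\mathcal Z}$, $i\in\{0,\dots,M-1\}^K$. Under Condition \ref{c:thr}, we require $q_{iz}=1[i_1<Mc_z]$ for integers $Mc_z$. The \emph{value} of the grid model is $M^{-K}\sum_i\varphi(\beta_i,q_i)$.

The set of values is within Hausdorff distance $C/M$ of $\mathcal A$. Given an admissible $m$, take $\beta_i=\beta(i/M)$, and round the average of $q$ over each grid cube (or round the thresholds). Conversely, given a grid model, let $q$ be piecewise constant and interpolate $\beta$ multilinearly. The interpolant is a convex combination of node values, and its $k$th partial derivative is a convex combination of edge slopes in $Q_k$. So it is admissible. In both directions the error is $O(1/M)$, because $\beta$ is Lipschitz and $\varphi$ is affine in $q$. It remains to approximate the set of values within $O(1/M)$, with $M$ of order $1/\epsilon$.

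\emph{The general case and case (c).} The arrays $(\beta_i)$ form a rational polytope whose description has size polynomial in $M$. Each of its points is a convex combination of polynomially many vertices, and vertices have polynomial bit length. Rounding the weights within the simplex gives a point of the polytope within $1/M$, whose bit length is bounded by a fixed polynomial in $M$. Call a grid model \emph{short} if its array obeys this bound.

Consider the following problem: given $M$ and an integer vector $j$ in binary, is there a short grid model whose value is within $1/M$ of $j/M$? It is decidable by exhaustive search. It lies in $\cNE$, since a short grid model can be guessed and checked in time polynomial in $M$ and the input length. The accepted vectors $j/M$ form the required approximation. Only polynomially many $j$ need to be tried, each with $O(\log M)$ bits. If $\cE=\cNE$, each takes time polynomial in $M$.

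\emph{Case (b).} There are $(M+1)^{|\mathcal Z|}$ choices of thresholds. For each choice the value is affine in $(\beta_i)$. Whether some value lies within $1/M$ of $j/M$ is then a linear feasibility problem of polynomial size.

\emph{Case (a).} By (b), we may take selection to be unrestricted. We first move the node values to a lattice. Let $U$ be the linear span of $\Pi-\Pi$, let $Q=Q_1\cap U$, and let $W$ be the span of $Q$. All slopes of a grid model lie in $Q$. Since $0\in Q$, we can choose rational points $\beta^\circ$ and $s^\circ$ in the relative interiors of $\Pi$ and $Q$, with $s^\circ$ so small that $\beta^\circ+s^\circ$ is also in the relative interior of $\Pi$. For some $c>0$, the $c$-neighborhood of the segment $[\beta^\circ,\beta^\circ+s^\circ]$ in $\beta^\circ+U$ lies in $\Pi$, and the $c$-neighborhood of $s^\circ$ in $W$ lies in $Q$.

Replace $\beta_i$ by
\[
\tilde\beta_i=(1-1/M)\beta_i+(1/M)(\beta^\circ+is^\circ/M).
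\]
The node values and slopes now have slack $c/M$ in these relative senses. For a fixed large integer $A$, round $\tilde\beta_0-\beta^\circ$ to the lattice $(AM^2)^{-1}(\mathbb Z^J\cap U)$, and round each $\tilde\beta_i-\tilde\beta_0$ to $(AM^2)^{-1}(\mathbb Z^J\cap W)$, with errors at most $c/(2M^2)$. This is possible because $U$ and $W$ are rational subspaces. Node values move by at most $c/M^2$ and slopes by at most $c/M$. The result is a grid model whose value has changed by $O(1/M)$.

For such lattice models, $\beta_i$ and $q_i$ each take polynomially many values. The partial sums $\sum_{l<i}\varphi(\beta_l,q_l)$ have fixed dimension, size $O(M)$, and a common denominator of order $M^3$. So they also take polynomially many values. Compute the set of reachable pairs of $\beta_i$ and partial sum successively for $i=0,\dots,M$. This lists all values of lattice models in polynomial time.
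\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $p=p(m)$. By Hoeffding's inequality and a union bound, $\|\hat p-p\|\le\epsilon_n$ with probability at least $1-\alpha$. Suppose this event occurs.

If $\theta\in\Theta(p)$, some point of the net is within $\epsilon_n$ of $(p,\theta)$. That point is kept, so $\theta\in\hat I_n$. Conversely, a kept point $(p',\theta')$ is within $\epsilon_n$ of some $(p'',\theta'')\in\mathcal A$, and $\|p''-p\|\le4\epsilon_n$. Therefore
\begin{equation}\label{outer}
\hat I_n\subseteq\big[\inf\Theta(p,4\epsilon_n)-2\epsilon_n,\ \sup\Theta(p,4\epsilon_n)+2\epsilon_n\big].
\end{equation}
The running time follows from Proposition \ref{prop:net}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Apply Lemma \ref{lem:GI}(ii) to a problem in $\cNE\setminus\cE$. For the resulting tile set, tileability cannot be decided in time polynomial in $N$. In particular, the set $\mathcal N$ of non-tileable integers is infinite. Take the specification and populations from Theorem \ref{thm:encode}.

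For large $N$, $n\ge N^{25}$ gives $4\epsilon_n\le cN^{-12}$. Part (i) follows from \eqref{outer} and Theorem \ref{thm:encode}(ii).

For part (ii), let $\pi(N)=\mathbb P_{p_N}(I_n\supseteq[-0.24,0.24])$. There are at most $(n+1)^{4|\mathcal Z|}$ possible tables of counts. Each has a rational multinomial probability of polynomial bit length. By running $I_n$ on every table, we can compute $\pi(N)$ exactly in time polynomial in $N$.

If $N$ is tileable, each of $\pm0.24$ is the ATE of an admissible $m$ with $p(m)=p_N$. Validity then implies
\begin{equation}\label{yes}
\pi(N)\ge1-2\alpha-o(1)\qquad\text{along tileable }N.
\end{equation}
Suppose $\limsup_{N\in\mathcal N}\pi(N)<1-2\alpha$. Comparing $\pi(N)$ with a rational number strictly between these two quantities would decide tileability for all large $N$ in time polynomial in $N$. The finitely many other $N$ can be tabulated. This is a contradiction.
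\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
Theorem \ref{thm:upper} shows that (i) implies (ii), and (iii) is a special case of (ii).

Assume (iii), and take any problem in $\cNE$. Apply Proposition \ref{prop:noexcl} to its tile set from Lemma \ref{lem:GI}(ii). Let $I_n$ be a valid polynomial-time interval for that specification that is sharp at rate $n^{-\gamma}$. Choose an integer $B_0>15/\gamma$, set $n=N^{B_0}$, and define $\pi(N)$ as above.

For large $N$, we have $Cn^{-\gamma}\le N^{-15}$. Sharpness and Proposition \ref{prop:noexcl} then give $\pi(N)\le\alpha$ for all large non-tileable $N$, while \eqref{yes} holds along tileable $N$. Since $\alpha<1-2\alpha$, computing $\pi(N)$ decides tileability in time polynomial in $N$. As $N\le2^{O(s)}$, the original problem is in $\cE$. Hence $\cNE=\cE$.
\end{proof}

\end{document}
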